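# A Short Proof of Block Sparse Recovery via the $\ell_1-\alpha\ell_q$-minimization Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Xie and Wang gave a block restricted isometry condition under which block $\ell_1-\alpha\ell_q$-minimization, with $0\le\alpha\le1$ and $1<q\le2$, recovers block sparse vectors exactly, and stably under bounded noise. This note gives a short, self-contained proof of both statements over the whole parameter range. The proof truncates the error vector once and computes one variance. It needs neither a sorted partition nor a convex hull decomposition, and it works under a weaker condition, in which the upper isometry bound concerns single blocks only.

**Keywords:** $\ell_1-\alpha\ell_q$-minimization, compressed sensing, block sparsity, block RIP, Maurey's empirical method

## 1 Introduction

Compressed sensing asks for a sparse vector $x\in\mathbb R^n$ given the measurements $y=Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. The standard convex model is

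$$\min\ \|z\|_1\qquad\text{subject to}\qquad Az=y.$$

Candès, Romberg and Tao [1] analysed it under the restricted isometry property (RIP), by sorting the entries of the error and cutting them into groups of equal size. Yin, Lou, He and Xin [2] adapted that argument to the nonconvex model

$$\min\ \|z\|_1-\|z\|_2\qquad\text{subject to}\qquad Az=y.$$

For signals whose nonzero entries come in clusters, fix a partition of the coordinates into $l$ blocks, and write $z[i]$ for the $i$th block of $z$. Call $z$ *block $s$-sparse* if at most $s$ of its blocks are nonzero. Put

$$\|z\|_{2,p}=\Big(\sum_{i=1}^l\|z[i]\|_2^p\Big)^{1/p},\qquad p\ge1,$$

so that $\|z\|_{2,2}=\|z\|_2$. For a set $S$ of block indices, $\overline S$ is its complement, and $z_S$ is $z$ with the blocks outside $S$ set to zero. The block form of the RIP is due to Eldar and Mishali [3].

**Definition 1** *The block restricted isometry constant $\delta_r$ of $A$ is the least $\delta\ge0$ for which*

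$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$

*holds whenever $z$ is block $r$-sparse.*

Xie and Liang [4] treated the block $\ell_1-\ell_2$ model. Shi, Xie and Wang [5] considered the more general objective

$$F(z)=\|z\|_{2,1}-\alpha\|z\|_{2,q},\qquad 0\le\alpha\le1,\quad 1<q\le2,$$

in the noiseless model

$$\min\ F(z)\qquad\text{subject to}\qquad Az=y \tag{1}$$

and in the noisy model

$$\min\ F(z)\qquad\text{subject to}\qquad \|Az-y\|_2\le\epsilon. \tag{2}$$

Their theorems assert exact and stable recovery under conditions (3) and (4) below. Their proof follows the sorting route of [1, 2]. It bounds $F$ from below by a multiple of the smallest block norm, sorts and groups the blocks of the error, compares each group with its predecessor, and sums the comparisons. This controls the leading part of the error, and the noisy case then needs a further estimate for the rest.

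A second route is due to Cai and Zhang [6]. They separate the large entries of the error and write the small ones as a convex combination of sparse vectors. This takes a decomposition lemma, proved by induction, and a quadratic identity with tuned parameters. Decompositions adapted to $\ell_1-\ell_2$ and $\ell_1-\beta\ell_q$ are developed in [7] and [8]. They lead to RIP conditions of their own, which are not compared here with the condition below.

The present proof replaces both constructions by independent sampling. This device is Maurey's empirical method [9], which Rudelson and Zhou [10] and Oliveira [11] applied to restricted eigenvalues. The closest precedent is the work of Lecué and Mendelson [12, Lemma 2.7 and Theorem B], who used it to obtain $\ell_1$ recovery from a lower isometry bound and a bound on the columns. Lemma 1 below is a block variant of their lemma. It keeps part of the vector unsampled, as in [10], and counts the large blocks as in [6]. The step added here is that, at the right scale, truncation turns the usual cone estimate of [2, 5] directly into the hypothesis of that lemma.

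This note has two contributions: (i) a short proof of the exact and stable recovery theorems of [5], both from one inequality; (ii) by the same proof, the weaker sufficient condition (5) and a smaller stability constant.

## 2 Main

The lemma below extends the lower isometry bound, with an additive loss, to vectors that need not be block sparse.

**Lemma 1** *Let $s,k$ be positive integers with $\delta_{s+k}<1$, and let $S$ be a set of at most $s$ block indices. If $h\in\mathbb R^n$ satisfies $\sum_{i\notin S}\min\{1,\|h[i]\|_2\}\le k$, then*

$$(1-\delta_{s+k})\|h\|_2^2\le\|Ah\|_2^2+(1+\delta_1)k.$$

**Proof** Put $T=S\cup\{i:\|h[i]\|_2\ge1\}$ and $N=k-|T\setminus S|$. The hypothesis reads $\|h_{\overline T}\|_{2,1}\le N$. If $N=0$, then $h=h_T$ is block $(s+k)$-sparse and Definition 1 applies.

Otherwise take independent random vectors $X_1,\dots,X_N$ with the following law. For each nonzero block of $h$ with index $i\notin T$, the vector $X_j$ equals the unit vector $h_{\{i\}}/\|h[i]\|_2$ with probability $\|h[i]\|_2/N$. With the remaining probability it equals $0$.

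Then $Z=h_T+X_1+\dots+X_N$ has mean $h$ and at most $|T|+N\le s+k$ nonzero blocks. Jensen's inequality, Definition 1 and additivity of variance give

$$\begin{aligned}(1-\delta_{s+k})\|h\|_2^2&\le(1-\delta_{s+k})\,\mathbb E\|Z\|_2^2\le\mathbb E\|AZ\|_2^2\\&\le\|Ah\|_2^2+\sum_{j=1}^N\mathbb E\|AX_j\|_2^2\le\|Ah\|_2^2+(1+\delta_1)k.\qquad\square\end{aligned}$$

**Theorem 1** *Let $0\le\alpha\le1$, $1<q\le2$ and $t>0$. Let $s$ be a positive integer, put $k=\lceil ts\rceil$, and assume*

$$a=a(t,s)=\frac{k^{1/2}-\alpha k^{1/q-1/2}}{s^{1/2}+\alpha s^{1/q-1/2}}>1. \tag{3}$$

*Assume also that*

$$\delta_k+a\,\delta_{s+k}<a-1, \tag{4}$$

*or merely that*

$$\eta:=1-\delta_{s+k}-\frac{1+\delta_1}{a^2}>0. \tag{5}$$

*Then every block $s$-sparse $x$ is the unique solution of (1) with $y=Ax$.*

**Proof** Condition (4) says that $1-\delta_{s+k}>(1+\delta_k)/a$. It implies (5), because $\delta_1\le\delta_k$ and $a>1$. We show that, for every $h\in\mathbb R^n$,

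$$F(x+h)\le F(x)\quad\Longrightarrow\quad\eta\|h\|_2^2\le\|Ah\|_2^2. \tag{6}$$

Suppose that $F(x+h)\le F(x)$ and $h\ne0$. Multiplying $x$ and $h$ by a common positive number, we may assume $\|h\|_2=a\sqrt k$. Let $S$ index the nonzero blocks of $x$. Write $h_{\overline S}=w+v$, where $w$ is obtained from $h_{\overline S}$ by scaling each block of norm greater than $1$ down to norm $1$. Set

$$W=\|w\|_{2,1}=\sum_{i\notin S}\min\{1,\|h[i]\|_2\}.$$

In the sum $x+h=(x+h_S)+w+v$ the $\ell_{2,1}$ norms add, because the first term is supported on $S$, while $w$ and $v$ vanish on $S$ and their other blocks are nonnegative multiples of those of $h$. The $\ell_{2,q}$ norm is subadditive and $F(v)\ge0$, so $F(x+h)\ge F(x+h_S)+F(w)$. Therefore

$$\begin{aligned}W-\alpha W^{1/q}&\le F(w)&&\text{since every }\|w[i]\|_2\le1\\&\le F(x)-F(x+h_S)&&\text{since }F(x+h)\le F(x)\\&\le\|h_S\|_{2,1}+\alpha\|h_S\|_{2,q}&&\text{by the triangle inequality}\\&\le(s^{1/2}+\alpha s^{1/q-1/2})\|h\|_2&&\text{by Hölder's inequality}\\&=k-\alpha k^{1/q}&&\text{since }\|h\|_2=a\sqrt k.\end{aligned}$$

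The function $u\mapsto u-\alpha u^{1/q}$ is strictly increasing on $[1,\infty)$, and $k\ge1$, so $W\le k$. Lemma 1 now applies, and substituting $k=\|h\|_2^2/a^2$ in its last term gives (6).

If $x+h$ is feasible for (1) and $h\ne0$, then $Ah=0$, and (6) forces $F(x+h)>F(x)$. $\square$

**Theorem 2** *Keep the hypotheses of Theorem 1 on the parameters and on $A$. Let $x$ be block $s$-sparse and let $y=Ax+e$ with $\|e\|_2\le\epsilon$. Then every solution $\overline x$ of (2) satisfies*

$$\|\overline x-x\|_2\le\frac{2\epsilon}{\sqrt\eta}.$$

**Proof** Both $x$ and $\overline x$ are feasible, so $F(\overline x)\le F(x)$ and $\|A(\overline x-x)\|_2\le2\epsilon$. Apply (6) to $h=\overline x-x$. $\square$

**Remark 1** Under (3) and (4), these results contain Theorems 1 and 2 of [5]. The stability constant displayed in the proof there is

$$2\sqrt{1+1/a}\,\Big(\sqrt{1-\delta_{s+k}}-\sqrt{(1+\delta_k)/a}\Big)^{-1}.$$

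The difference in parentheses is at most $\sqrt\eta$, so the constant $2/\sqrt\eta$ is smaller.

**Remark 2** Condition (5) can be written as

$$\delta_1+a^2\delta_{s+k}<a^2-1.$$

Estimate (13) of [5] ends with the denominator $\sqrt a$, although its computation gives $a$. With that change, the sorting argument yields exact recovery under $\delta_k+a^2\delta_{s+k}<a^2-1$, which is the form used in [2]. Condition (5) covers this version too. The gain due to sampling is the replacement of $\delta_k$ by $\delta_1$. For instance, if the columns within each block of $A$ are orthonormal, then $\delta_1=0$ and (5) becomes $\delta_{s+k}<1-a^{-2}$.

Setting $\alpha=1$ gives a statement that contains both corollaries of [5].

**Corollary 1** *Let $\alpha=1$, $1<q\le2$, $t>0$ and $k=\lceil ts\rceil$, where $s$ is a positive integer. Assume*

$$a=\frac{k^{1/2}-k^{1/q-1/2}}{s^{1/2}+s^{1/q-1/2}}>1,\qquad\delta_1+a^2\delta_{s+k}<a^2-1,$$

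*and let $x$ be block $s$-sparse. If $y=Ax$, then $x$ is the only solution of (1). If $\|y-Ax\|_2\le\epsilon$, then every solution of (2) lies within Euclidean distance $2\epsilon/\sqrt\eta$ of $x$.*

## 3 Conclusion

For $0\le\alpha\le1$ and $1<q\le2$, conditions (3) and (5) give inequality (6) at every block $s$-sparse vector, by one truncation and one variance computation. Exact recovery by (1) and stable recovery by (2) follow at once. Since (3) and (4) imply (5), this proves the theorems of [5] in full.
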